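# Hold-Out Validation of Gradient Estimates: Oracle Inequalities and Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a regression function is never observed, so its estimators are commonly tuned and compared through their prediction error. We determine how well $M$ arbitrary gradient estimates can be compared in gradient error itself, using $n$ fresh observations from an unknown design in dimension $D$. Suppose that the regression function has smoothness $s>1$ and that the design density is $\alpha$-Hölder, $0<\alpha\le1$. For every fixed $\eta>0$, the best estimate can be matched up to a factor $1+\eta$ and an additive term of exact minimax order
$$\Big(\frac{\log M}{n}\Big)^{\frac{s-1}{2s}}+\Big(\frac{\log M}{n^2}\Big)^{\frac{s-1}{2s+(1-\alpha)D}} .$$
For a Lipschitz density, this rate does not depend on the dimension. The dimension reappears for every $\alpha<1$, and also if a selection rule is required to have leading factor exactly one. The upper bound is nonasymptotic, assumes no regularity of the estimates, and adapts to $s$ at an iterated logarithmic cost. We apply it to the tuning of nearest neighbour gradient estimates and to variable selection under misspecification.

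## 1 Introduction

Let $(X,Y)$ be a random pair with unknown law $P$, where $X$ has a density $f$ on $[0,1]^D$ and $Y$ is real. Write $m(x)=\mathbb E[Y\mid X=x]$ and $\varepsilon=Y-m(X)$. Predictors of $Y$ are easy to compare. Given $M$ bounded predictors and $n$ independent copies of $(X,Y)$, one can match the root mean squared error of the best up to a term of order $\sqrt{\log M/n}$, whatever the dimension and the design (Tsybakov, 2003). This is what justifies tuning a learning method on held-out data.

This article asks for the corresponding statement about $\nabla m$. Gradient estimates are used for dimension reduction, variable selection and optimization (Dalalyan et al., 2008; Ausset et al., 2020; Ahmad et al., 2024). Let $g_1,\dots,g_M$ be vector fields, called *candidates*, built from other data and treated as fixed. Set
$$\mathcal E(g)=\big(\mathbb E\,|g(X)-\nabla m(X)|_2^2\big)^{1/2},\qquad \mathcal E_*=\min_j\mathcal E(g_j).$$
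We look for a data-driven $\hat g$ such that, with high probability,
$$\mathcal E(\hat g)\le(1+\eta)\,\mathcal E_*+r, \tag{1}$$
and for the smallest possible remainder $r$.

The question comes from Ausset et al. (2020). They prove that a nearest neighbour Lasso estimate of $\nabla m$ attains the rate $n^{-1/(4+D)}$ of Stone (1982), up to logarithms. They note its sensitivity to the hyperparameters and, having no gradient labels, tune it on prediction error.

That proxy cannot give (1) in general. Take $X$ uniform, $m=0$, an integer $1/h$, and the two predictors $\sqrt{12}\,h^s(x_1-1/2)$ and $h^s\sin(2\pi x_1/h)$. The second predicts better, so a large validation sample selects it. Its gradient error is larger by a factor of order $1/h$.

Criteria designed for derivatives exist for particular families of smoothers. See Rice (1986), Müller et al. (1987), Charnigo et al. (2011) and Henderson et al. (2015) for smoothing parameters, Comte and Marie (2021) for projection estimators, and Murin and Ercan (2026) for linear filters. Cavalier et al. (2002) treat linear estimators in inverse problems with a known operator. To our knowledge, the optimal remainder in (1) for arbitrary candidates and an unknown design has not been determined.

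The natural approach is to integrate by parts, as in average derivative estimation (Härdle and Stoker, 1989). This brings in $\nabla\log f$, an unknown function of $D$ variables. Functionals with such nuisance components typically have dimension-free rates only when the smoothness grows in proportion to $D$ (Robins et al., 2009).

We show that one bounded derivative of $f$ is enough for validation in every dimension, and that no smaller Hölder exponent is. The reason is that the bias caused by the unknown design can be made proportional to $\mathcal E_*$. It then affects the leading factor in (1) and leaves the remainder alone. With the smoothness considered by Ausset et al., the optimal remainder is $(\log M/n)^{1/4}$ for all $D$. We also find its exact order for rougher densities, where the relevant dimension is $(1-\alpha)D$.

Several ingredients are borrowed. Selection by pairwise tests follows Birgé (2006) and, in its use of linear functionals, Goldenshluger (2009). The choice of scale is a variant of Goldenshluger and Lepski (2011). Differences between nearby observations are used by Yatchew (1997), Robins et al. (2008), Aronow and Lopatto (2026) and Dobriban et al. (2026). Our lower bound couples perturbations of two nuisance functions, as in Robins et al. (2009), and reweights a prior to cancel a Poisson normalization, as in Aronow and Lopatto (2026).

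Section 2 describes the procedure and the assumptions. Section 3 states the main results, Section 4 gives two applications, and Section 5 concludes. The proofs and one additional result are in Section 6.

## 2 Background - The Validation Framework

The usual norms on $\mathbb R^D$ are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$. The Lebesgue $L_2$ norm of a function or vector field on $[0,1]^D$ is $\|\cdot\|$. A *dyadic* number is one of $1,1/2,1/4,\dots$, and the *$h$-cells* are the cubes of the regular partition with side $h$. We write $[y]_\tau$ for $y$ clipped to $[-\tau,\tau]$. A ratio with zero denominator is set to zero. Throughout, $n,M\ge2$.

**Two scales.** The procedure uses the constants $\alpha,\sigma,B$ of the assumptions below, and we put $\Sigma=\sigma+B$. Its other inputs are a degree $p\ge1$, a dyadic number $\rho$, a finite set $\mathcal H$ of dyadic numbers at most $\rho$, and a level $\delta\in(0,1)$.

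For $h\in\mathcal H$, let $H$ be the largest dyadic number not exceeding $\rho^\alpha h^{1-\alpha}$, so that $h\le H\le\rho$. We call the $h$-cells *fine* and the $H$-cells *coarse*, and set
$$N_h=\min(n,\,n^2H^D),\qquad t=\log(8M^3\#\mathcal H/\delta).$$
For a function $\phi$, let $\bar\phi$ be its Lebesgue average on each fine cell. Let $\|\phi\|_\circ$ be its $L_2$ distance to the functions that are constant on coarse cells.

**Comparing two candidates.** Put $v_{jl}=(g_l-g_j)/\|g_l-g_j\|$ and $g_{jl}=(g_j+g_l)/2$. For a weight $W>0$, write $\|g\|_W^2=\int W|g|_2^2$. Then
$$\Theta_{jl}(W):=\int W\,v_{jl}^\top(\nabla m-g_{jl})=\frac{\|\nabla m-g_j\|_W^2-\|\nabla m-g_l\|_W^2}{2\|g_l-g_j\|}. \tag{2}$$
The sign of $\Theta_{jl}(f)$ tells which candidate is better.

On each fine cell, let $T_h\phi$ be the gradient of the Lebesgue $L_2$ projection of $\phi$ onto polynomials of total degree at most $p$. Let $\psi_{jl}=T_h^*v_{jl}$, where $T_h^*$ is the adjoint. For $p=1$, this is $\psi_{jl}(x)=12h^{-2}\,\bar v_{jl}(x)^\top(x-c_x)$, with $c_x$ the centre of the fine cell of $x$.

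If $f$ were constant on fine cells, $\psi_{jl}(X)Y$ would have mean $\int f\,v_{jl}^\top T_hm$. In general there is a bias of order $h^{\alpha-1}$ times the size of $m$. We reduce that size to $H\mathcal E_*$ by subtracting a potential of a candidate and taking differences within coarse cells.

The potential $u_j$ is defined as follows. On each coarse cell $Q$, take the minimizer of $\int_Q|\nabla u-g_j|_2^2$ over mean-zero functions in the Sobolev space $W^{1,2}(Q)$, and clip it to $[-2B,2B]$. For two observations $(x,y)$ and $(x',y')$, write $\Delta\phi=\phi(x)-\phi(x')$ and define
$$K^0_{il}=\frac{\Delta(u_l-u_i)}{\|u_l-u_i\|_\circ}\Big(y-y'-\frac{\Delta u_i+\Delta u_l}{2}\Big),$$
$$K_{ijl}=h\Big\{\psi_{jl}(x)\,(y-y'-\Delta u_i)+\overline{\big(\psi_{jl}u_i-v_{jl}^\top g_{jl}\big)}(x)\Big\}.$$
The first kernel is used to choose a potential, and the second to estimate (2). Both depend on $h$.

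**Algorithm 1 (gradient validation).**

1. From the first $\lfloor n/2\rfloor$ observations, compute the histogram density estimate on the $\rho$-cells. Project its values onto $[1/2,2]$ and call the result $\hat f$.
2. Draw $\nu\sim\mathrm{Poisson}(n/4)$. If $\nu>n/2$, return $\hat\jmath=1$. Otherwise keep the next $\nu$ observations.
3. For each $h\in\mathcal H$, assign these observations independently and uniformly to $G=\lceil nH^D\rceil$ batches. A *unit* $U$ consists of the observations of one batch that fall in one coarse cell $Q$. Let $n_U$ be their number, $Z_U,Z_U'$ the first two, and $\hat f_Q$ the value of $\hat f$ on $Q$. For a kernel $K$, set
$$\hat\mu_hK=\sum_{U:\,n_U\ge2}\Big[\frac{16\,G\,n_U(n_U-1)}{n^2H^D\hat f_Q}\,K(Z_U,Z_U')\Big]_{\Sigma/\sqrt{N_ht}} .$$
4. For each $h$, choose $i_h$ minimizing $\max_l\hat\mu_hK^0_{il}$ over $i$. Give candidate $j$ the score $\mathrm{sc}_h(j)=\max_l h^{-1}\hat\mu_hK_{i_hjl}$.
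5. With $\mathrm{pen}(h)=C_0\Sigma h^{-1}\sqrt{t/N_h}$, let $(\hat\jmath,\hat h)$ minimize
$$\mathrm{crit}(j,h)=\mathrm{pen}(h)+\max_{h'\in\mathcal H,\ h'\le h}\big(\mathrm{sc}_{h'}(j)-\mathrm{pen}(h')\big)_+ ,$$
and return $\hat\jmath$.

**Technical assumptions.** The first condition concerns the design.

**Assumption 1.** We have $1/2\le f\le2$ and $|f(x)-f(z)|\le L|x-z|_\infty^\alpha$ for all $x\ne z$, where $\alpha\in[0,1]$.

For $\alpha=0$ and $L=3/2$, only the bounds on $f$ remain. The next condition allows heteroscedastic and heavy-tailed noise.

**Assumption 2.** We have $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$. The function $m$ is continuously differentiable, with $|m|\le B$ and $|\nabla m|_2\le B$.

The candidates are any measurable fields with $|g_j|_2\le B$. This is no real restriction, since projecting a field onto that ball can only reduce its error. They may be discontinuous, as nearest neighbour estimates are, and they need not be gradients. The last condition is used only to turn the oracle inequality into a rate.

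**Assumption 3.** For some $s>1$, the function $m$ has continuous derivatives up to order $\lceil s\rceil-1$. Its Taylor polynomial $m_x$ of that degree at $x$ satisfies $|m(z)-m_x(z)|\le L_s|z-x|_\infty^s$ for all $x,z$.

The case $\alpha=1$, $s=2$ corresponds to the smoothness conditions of Ausset et al. (2020), imposed at every point of the cube.

## 3 Main Results - Rate Bounds for Gradient Validation

Define
$$\mathrm{bias}(h)=\max_{h'\in\mathcal H,\,h'\le h}\|T_{h'}m-\nabla m\|,\qquad \eta_n=L\rho^\alpha+\sqrt{\frac{\log(4\rho^{-D}/\delta)}{n\rho^D}} .$$

**Theorem 1.** *There are constants $C_0$ and $C$, depending only on $p$, such that under Assumptions 1 and 2, with probability at least $1-\delta-e^{-n/12}$,*
$$\mathcal E(g_{\hat\jmath})\le(1+C\eta_n)\,\mathcal E_*+C\min_{h\in\mathcal H}\Big\{\mathrm{bias}(h)+\frac{\Sigma}{h}\sqrt{\frac{t}{N_h}}\Big\}. \tag{3}$$
*Suppose also that $\alpha=1$, that Assumption 3 holds with $s\le p+1$, and that $\mathcal H$ consists of all dyadic numbers in $[\rho/n,\rho]$. Then on the same event, with $N=\min(n,n^2\rho^D)$,*
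$$\mathcal E(g_{\hat\jmath})\le(1+C\eta_n)\,\mathcal E_*+CL_s^{1/s}\Big(\frac{\Sigma^2t}{N}\Big)^{\frac{s-1}{2s}}+\frac{C\Sigma}{\rho}\sqrt{\frac tN}. \tag{4}$$

In (4), the procedure uses neither $s$ nor $L_s$, and $t$ is of order $\log(M/\delta)+\log\log n$. For fixed $D$, taking $\rho$ of order $1/\log n$ makes the leading factor tend to one, while $N=n$ for large $n$. Taking $\rho=1$ instead, and using $\mathcal E_*\le2B$, gives
$$\mathcal E(g_{\hat\jmath})\le(1+CL)\,\mathcal E_*+CL_s^{1/s}\Big(\frac{\Sigma^2t}{n}\Big)^{\frac{s-1}{2s}}+C\Sigma\sqrt{\frac tn}. \tag{5}$$
The dimension does not appear in (5), even through the constants.

We turn to optimality. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3 with fixed positive constants $L,L_s,B,\sigma$. Define $r_n^*(M,\eta)$ as the infimum of those $r\ge0$ with the following property: for every list of $M$ candidates, some estimator $\hat g$ satisfies (1) with probability at least $9/10$ under every $P\in\mathcal P$. The estimator may be randomized and need not belong to the list.

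**Theorem 2.** *Fix $D\ge1$, $s>1$, $\alpha\in(0,1]$ and $\eta>0$. For all large $n$, uniformly over $2\le M\le\exp(n^{D/(2s+D)})$,*
$$r_n^*(M,\eta)\asymp\Big(\frac{\log M}{n}\Big)^{\frac{s-1}{2s}}+\Big(\frac{\log M}{n^2}\Big)^{\frac{s-1}{2s+(1-\alpha)D}}, \tag{6}$$
*with constants depending only on $\eta$ and the parameters of $\mathcal P$. Algorithm 1 attains the upper bound. The lower bound holds already for independent Gaussian noise and candidates that are gradients of smooth functions. For $\alpha=0$, the same statement holds once $\eta$ exceeds a constant depending only on $s$.*

At the largest allowed $M$, (6) equals Stone's rate $n^{-(s-1)/(2s+D)}$, at which $\nabla m$ can be estimated without any candidate. For fixed $M$, the rate is free of $D$ exactly when $(1-\alpha)D\le2s$. Thus $\alpha=1$ is the smallest exponent that works in all dimensions. When $\alpha<1$, no fixed leading factor, however large, removes the dependence on $D$.

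The slack $\eta>0$ is also necessary for selection. For $\alpha=1$, $s=2$ and $D>8$, Theorem 3 in Section 6.1 shows that choosing between two candidates with $\eta=0$ costs at least a constant times $n^{-4/(8+D)}$. With any fixed $\eta>0$, the cost is of order $n^{-1/4}$.

## 4 Applications

### 4.1 Local Choice of Hyperparameters

Ausset et al. (2020) tune the number of neighbours $k$ and the Lasso penalty $\lambda$ on a window around the point of interest. Let the window be an $\ell_\infty$ ball of radius $\tau\le1/2$. Assume that their four conditions hold throughout it, with density lower bound $b_f$ and constants $L,L_2$, and that $m$ and $\nabla m$ are bounded there by $B$.

As candidates, take their estimates for $M$ values of $(k,\lambda)$, computed on a training sample and projected onto the ball of radius $B$. Condition on the number $N\ge2$ of validation points in the window, and rescale the window to the unit cube. The conditional density lies in $[1/2,2]$ and has Lipschitz constant at most $2\tau L/b_f$, while $L_2$ becomes $4\tau^2L_2$. By (5), with probability at least $1-\delta-e^{-N/12}$,
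$$\mathcal E(g_{\hat\jmath})\le\Big(1+\frac{CL\tau}{b_f}\Big)\mathcal E_*+C\sqrt{L_2\Sigma}\,\Big(\frac tN\Big)^{1/4}+\frac{C\Sigma}{\tau}\sqrt{\frac tN},$$
where errors are now averaged over the window.

Suppose that both samples have size $n$, so that $N$ is of order $n\tau^D$, and let $k^*=n^{4/(4+D)}$ be their rate-optimal number of neighbours. If $\tau\to0$ and $N/(k^*t)\to\infty$, the leading factor tends to one and both remainders are $o(n^{-1/(4+D)})$. So the window needs to contain only slightly more points than one estimation neighbourhood.

### 4.2 Variable Selection under Misspecification

Let $\mathcal G_d$ be the set of $B$-Lipschitz fields, bounded by $B$, that depend only on some $d$ of the coordinates and have zero components along the others. It has an $L_2$ net of radius $\epsilon$ with $\log M\le C'\epsilon^{-d}+d\log D$ (Kolmogorov and Tikhomirov, 1959). Under Assumptions 1–3 with $\alpha=1$ and $s=2$, apply (5) to this net with $\epsilon=n^{-1/(4+d)}$. This gives
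$$\mathcal E(g_{\hat\jmath})\le(1+CL)\inf_{g\in\mathcal G_d}\mathcal E(g)+C''\Big\{n^{-1/(4+d)}+\Big(\frac{\log(2D/\delta)}{n}\Big)^{1/4}\Big\},$$
with constants independent of $D$. The best $d$-variable description of the gradient is therefore matched, up to the factor $1+CL$, at the $d$-dimensional rate. The function $m$ itself may depend on all $D$ variables.

## 5 Conclusion

Arbitrary gradient estimates can be validated without gradient labels or knowledge of the design, at the exact cost (6). For a Lipschitz density, the exponent of this cost does not depend on the dimension. We have not addressed adaptation to $\alpha$, and for $\eta=0$ we give only a lower bound. We have also not studied the cost of computing the potentials and cell averages.

## 6 Technical Proofs

### 6.1 Additional Result - Selection with Leading Factor One

**Theorem 3.** *Suppose that $d'=(1-\alpha/s)D>2s$. There is $c>0$ such that, for all large $n$, there are two candidates with the following property. For every selection rule $\hat\jmath\in\{1,2\}$, under some $P\in\mathcal P$,*
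$$\mathbb P\Big(\mathcal E(g_{\hat\jmath})>\mathcal E_*+c\,n^{-2(s-1)/(2s+d')}\Big)>1/10 .$$

### 6.2 Auxiliary Results

The first lemma is Bernstein's inequality (Boucheron et al., 2013, Section 2.8).

**Lemma 4.** *Let the $\xi_i$ be independent, with $|\xi_i|\le\tau$ and $\sum_i\mathbb E\xi_i^2\le V$. With probability at least $1-2e^{-t}$, we have $|\sum_i(\xi_i-\mathbb E\xi_i)|\le\sqrt{2Vt}+\tau t$.*

**Lemma 5.** *(i) For $J\ge8$, the set $\{-1,1\}^J$ contains at least $2^{J/8}$ words at mutual Hamming distance at least $J/8$.*

*(ii) Let $M'\ge2$, and suppose that $\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le(\log M')/10$ for $i=1,\dots,M'$. Then every estimator of $i$ has average error probability at least $1/4$.*

**Proof.** Part (i) is the Varshamov–Gilbert bound. In (ii), for $M'\ge3$, Fano's inequality gives error at least $0.9-\log2/\log3>1/4$. For $M'=2$, Pinsker's inequality bounds the total variation between $\mathbb P_1$ and $\mathbb P_2$ by $2\sqrt{(\log2)/20}<1/2$. See Tsybakov (2009, Chapter 2) for these three results. ∎

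**Lemma 6.** *In a normed space, let $z\ge0$ and suppose that $\|a-a_1\|^2-\|a-a_2\|^2\le z\|a_1-a_2\|$. Then $\|a-a_1\|\le\|a-a_2\|+z$.*

**Proof.** Bound $\|a_1-a_2\|$ by $\|a-a_1\|+\|a-a_2\|$, and divide by this sum if it is not zero. ∎

**Lemma 7.** *For a constant $C$ depending only on $p$, the operator norm of $T_h$ is at most $C/h$. Under Assumption 3 with $s\le p+1$, we have $\|T_hm-\nabla m\|\le CL_sh^{s-1}$.*

**Proof.** Work on one fine cell $q$. Expand a polynomial $\phi$ of total degree at most $p$ in the tensor Legendre basis, and let $\phi_i$ collect the terms that depend on $x_i$. Equivalence of norms on univariate polynomials of degree at most $p$ gives $\|\partial_i\phi\|=\|\partial_i\phi_i\|\le Ch^{-1}\|\phi_i\|$. Each basis element involves at most $p$ variables, so $\sum_i\|\phi_i\|^2\le p\|\phi\|^2$. Since projection is a contraction, the first claim follows.

For $x,z\in q$, we have $|m_x-m_z|\le2L_sh^s$ on $q$. A polynomial $\phi$ of degree at most $p$ on $[0,1]$ satisfies Markov's inequality $|\phi'(0)|\le2p^2\sup|\phi|$. Applying it on the segment from $z$ to $y\in q$ gives
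$$|(\nabla m_x(z)-\nabla m(z))^\top(y-z)|\le4p^2L_sh^s .$$
Subtracting these bounds at two suitable opposite vertices $y$ gives $|\nabla m_x(z)-\nabla m(z)|_1\le8p^2L_sh^{s-1}$. Finally, write $T_hm-\nabla m=T_h(m-m_x)+(\nabla m_x-\nabla m)$ on $q$, and sum the squared norms over the cells. ∎

### 6.3 Intermediary Results

In Propositions 8–10, constants depend only on $p$. Extend the sample to an infinite i.i.d. sequence and omit the early return in step 2. This changes the output only if $\nu>n/2$, which has probability at most $e^{-n/12}$ by the Chernoff bound. Let $j^*$ be an index with $\mathcal E(g_{j^*})=\mathcal E_*$, so that $\|\nabla m-g_{j^*}\|\le\sqrt2\,\mathcal E_*$.

Fix $h\in\mathcal H$. For a coarse cell $Q$, let $f_Q$ be the average of $f$ on $Q$, and let $P_Q$ be the law of $(X,Y)$ given $X\in Q$. Let $w$ be the function equal to $w_Q=f_Q/\hat f_Q\in[1/4,4]$ on $Q$. Define a measure on pairs of observations by
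$$\mu_h=\sum_Qw_Q\,f_QH^D\;P_Q\otimes P_Q .$$
Under $\mu_h$, the first covariate has Lebesgue density $wf\le8$. Moreover, $\mu_h(\Delta\phi)^2=2\sum_Qw_Q\min_c\int_Q(\phi-c)^2f$, and therefore
$$\tfrac12\|\phi\|_\circ\le\|\Delta\phi\|_{L_2(\mu_h)}\le4\|\phi\|_\circ . \tag{7}$$
Finally, set $W_h=w\bar f$, which takes values in $[1/8,8]$.

**Proposition 8.** *There are constants $C,C_1$ and an event $\Omega_0$ of probability at least $1-\delta$ on which, for all $h\in\mathcal H$ and all kernels $K=K^0_{il}$ or $K=K_{ijl}$,*
$$|\hat\mu_hK-\mu_hK|\le\epsilon_h:=C_1\Sigma\sqrt{t/N_h},\qquad \sup|W_h-f|\le C\eta_n .$$

**Proof.** Condition on $\hat f$. If $|u|\le2B$, the conditional second moment of $Y-Y'-\Delta u$ given both covariates is at most $2\sigma^2+36B^2$. By (7), $\mu_h(K^0_{il})^2\le C\Sigma^2$. The same bound holds for $K_{ijl}$, because $h\|\psi_{jl}\|\le C$ by Lemma 7, $\|v_{jl}^\top g_{jl}\|\le B$, and averaging over fine cells contracts $L_2$.

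Let $V_U$ be the summand in step 3 before clipping, with $V_U=0$ if $n_U<2$. The units are independent. The count $n_U$ is Poisson with mean $\lambda_Q=nH^Df_Q/(4G)\le1/2$, and given $n_U$ the observations in $U$ are i.i.d. with law $P_Q$. We have
$$\mathbb E\,n_U(n_U-1)=\lambda_Q^2,\qquad \mathbb E\,n_U^2(n_U-1)^2=\lambda_Q^4+4\lambda_Q^3+2\lambda_Q^2\le5\lambda_Q^2 .$$
It follows that
$$\sum_U\mathbb EV_U=\mu_hK,\qquad \sum_U\mathbb EV_U^2\le\frac{160\,G}{n^2H^D}\,\mu_hK^2\le\frac{C\Sigma^2}{N_h}.$$

We now use the usual truncation argument (Bubeck et al., 2013). Clipping at $\tau=\Sigma/\sqrt{N_ht}$ changes the total mean by at most $\sum_U\mathbb EV_U^2/\tau\le C\Sigma\sqrt{t/N_h}$. By Lemma 4, the deviation from the mean is of the same order, except with probability $2e^{-t}$. There are at most $2M^3\#\mathcal H$ kernels, so the first claim fails with probability at most $\delta/2$.

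For the second claim, let $y=\log(4\rho^{-D}/\delta)/(n\rho^D)$. By Lemma 4 and a union bound, with probability at least $1-\delta/2$, on every $\rho$-cell $\hat f$ differs from the average of $f$ by at most $\min\{C(\sqrt y+y),3/2\}\le C'\sqrt y$. The oscillation of $f$ on such a cell is at most $L\rho^\alpha$. Hence
$$|W_h-f|\le4|f_Q-\hat f_Q|+|\bar f-f|\le C\eta_n .\qquad ∎$$

**Proposition 9.** *On $\Omega_0$, we have $\|m-u_{i_h}\|_\circ\le C(H\mathcal E_*+\epsilon_h)$ for every $h\in\mathcal H$.*

**Proof.** On a coarse cell $Q$, let $\tilde u$ be the potential of $g_{j^*}$ before clipping, and let $m_Q$ be the Lebesgue average of $m$. The field $\nabla\tilde u$ is the orthogonal projection of $g_{j^*}$ onto a subspace containing $\nabla m$. The Poincaré constant of a cube of side $H$ is $H/\pi$ in every dimension. Hence
$$\|m-m_Q-\tilde u\|_{L_2(Q)}\le(H/\pi)\,\|\nabla m-g_{j^*}\|_{L_2(Q)} .$$
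Clipping $\tilde u$ does not increase the left side, since $|m-m_Q|\le2B$. Thus $\|m-u_{j^*}\|_\circ\le H\mathcal E_*$.

Let $d_i=\|\Delta(m-u_i)\|_{L_2(\mu_h)}$, and let $i^*$ minimize it. Then
$$\mu_hK^0_{il}=\frac{d_i^2-d_l^2}{2\|u_l-u_i\|_\circ},$$
which is nonpositive for $i=i^*$. By the definition of $i_h$,
$$\mu_hK^0_{i_hi^*}\le\max_l\hat\mu_hK^0_{i_hl}+\epsilon_h\le\max_l\hat\mu_hK^0_{i^*l}+\epsilon_h\le2\epsilon_h .$$
By (7) and Lemma 6, $d_{i_h}\le d_{i^*}+8\epsilon_h\le d_{j^*}+8\epsilon_h$. A second use of (7) finishes the proof. ∎

The next proposition is the central step. It shows that the unknown design contributes an error proportional to $\mathcal E_*$.

**Proposition 10.** *Let $e(h)=C_2\eta_n\mathcal E_*+8\,\mathrm{bias}(h)$. If $C_0$ and $C_2$ are large enough, then on $\Omega_0$, for all $h\in\mathcal H$ and all $j$,*
$$\mathrm{sc}_h(j^*)\le e(h)+\mathrm{pen}(h), \tag{8}$$
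$$\mathcal E(g_j)\le\mathcal E_*+C\{\mathrm{sc}_h(j)+e(h)+\mathrm{pen}(h)\}. \tag{9}$$

**Proof.** Fix $i$. Let $\phi$ be the function $m-u_i$, centred under $P_Q$ on each coarse cell $Q$. Then $\|\phi\|^2\le2\int f\phi^2\le4\|m-u_i\|_\circ^2$. Integrating out the noise and the second observation gives
$$h^{-1}\mu_hK_{ijl}=\int wf\,\psi_{jl}\,\phi+\int W_h\,(\psi_{jl}u_i-v_{jl}^\top g_{jl}).$$
The functions $W_h$ and $\phi+u_i-m$ are constant on fine cells. The operator $T_h$ acts cell by cell and annihilates constants. Therefore $\int W_h\psi_{jl}(\phi+u_i)=\int W_hv_{jl}^\top T_hm$, and
$$h^{-1}\mu_hK_{ijl}-\Theta_{jl}(W_h)=\int w(f-\bar f)\,\psi_{jl}\,\phi+\int W_h\,v_{jl}^\top(T_hm-\nabla m).$$
The last integral is at most $8\,\mathrm{bias}(h)$ in absolute value.

Now take $i=i_h$. Since $|f-\bar f|\le\min(Lh^\alpha,2)$, Lemma 7 and Proposition 9 bound the first integral on the right by $C(Lh^{\alpha-1}H\mathcal E_*+\epsilon_h/h)$. Our choice of $H$ gives $h^{\alpha-1}H\le\rho^\alpha$. For $C_0$ large enough, we obtain
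$$|h^{-1}\hat\mu_hK_{i_hjl}-\Theta_{jl}(W_h)|\le C\eta_n\mathcal E_*+8\,\mathrm{bias}(h)+\mathrm{pen}(h). \tag{10}$$

To prove (8), it remains to show that $\Theta_{j^*l}(W_h)\le C\eta_n\mathcal E_*$ for every $l$. Put $b=\|g_l-g_{j^*}\|$; we may assume $b>0$. Since $\nabla m-g_{j^*l}=\nabla m-g_{j^*}-(b/2)v_{j^*l}$,
$$\Theta_{j^*l}(W_h)\le8\sqrt2\,\mathcal E_*-b/16 .$$
This is negative if $b>182\,\mathcal E_*$. Otherwise, we use $\Theta_{j^*l}(f)\le0$ to get
$$\Theta_{j^*l}(W_h)\le\sup|W_h-f|\,(\sqrt2\,\mathcal E_*+b/2)\le C\eta_n\mathcal E_* .$$

For (9), combine (2), the inequality $\|\cdot\|\le\sqrt8\,\|\cdot\|_{W_h}$ and Lemma 6:
$$\|\nabla m-g_j\|_{W_h}\le\|\nabla m-g_{j^*}\|_{W_h}+6\,\Theta_{jj^*}(W_h)_+ .$$
Both $W_h/f$ and $f/W_h$ are at most $\min(16,1+C\eta_n)$. Hence
$$\mathcal E(g_j)\le(1+C\eta_n)\mathcal E_*+24\,\Theta_{jj^*}(W_h)_+ .$$
Finally, apply (10), noting that $\mathrm{sc}_h(j)\ge0$ because $K_{ijj}=0$. ∎

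**A family with hidden signs.** For the lower bounds, constants may depend on the parameters of $\mathcal P$. We construct models in which an oscillation of the design conceals an oscillation of $m$ from every observation that is alone in its coarse cell.

Let $h$ and $H$ now be any dyadic numbers such that
$$H\ge\max(4h,\,h^{1-\alpha/s}),\qquad nH^D\le1/8 . \tag{11}$$
Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^D$ and equal to one on $[1/4,3/4]^D$. For a cell $Q$, let $\chi_Q$ be its rescaled copy, and let $Q'$ be the corresponding central cube.

Put $\varphi(x)=\prod_i\sin(\pi x_i/h)$. This function vanishes on the faces of all $h$-cells. For an $H$-cell $Q$, the cube $Q'$ is a union of $h$-cells, so
$$\int_{Q'}|\nabla\varphi|_2^2=D\pi^24^{-D}H^Dh^{-2}. \tag{12}$$

Given $R\ge1$, fix a smooth odd function $S$ such that $S(z)=z$ for $|z|\le R+1$, $|S|\le R+2$, $0\le S'\le1$, and $S'$ has compact support. Set
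$$c_1=\min\{1/4,\,L/(2\pi D)\},\qquad\gamma=c_1h^\alpha,\qquad a=c_2h^{s-\alpha},$$
where $c_2>0$ will be small. For signs $\omega=(\omega_Q)$ and real numbers $\zeta=(\zeta_Q)$, define on each $H$-cell $Q$
$$F_\zeta(x)=\exp\big(|\zeta_Q|-|\zeta_Q-\gamma\varphi(x)|\big),\qquad m_{\omega,\zeta}(x)=\omega_Q\,a\,\chi_Q(x)\,S(\gamma\varphi(x)-\zeta_Q).$$
Let $P_{\omega,\zeta}$ have design density $F_\zeta/\int F_\zeta$, regression function $m_{\omega,\zeta}$, and independent $\mathcal N(0,\sigma^2)$ noise.

We observe a Poisson process of covariates with intensity $4nF_\zeta$, together with their responses. Its total mean is at least $3n$, so by Chebyshev's inequality it has at least $n$ points with probability at least $1-1/n$. On that event, $n$ of its points chosen at random form an i.i.d. sample from $P_{\omega,\zeta}$, on which any estimator can be run.

Let $\Lambda_Q(z)$ be the mean number of points in $Q$ when $\zeta_Q=z$. Then $0\le\Lambda_Q\le6nH^D\le1$. With $\varpi(z)=e^{-|z|}/2$, draw the $\zeta_Q$ independently with densities proportional to $\varpi e^{\Lambda_Q}$. In particular,
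$$\mathbb P(|\zeta_Q|>R)\le e^{1-R}. \tag{13}$$
Write $\mathbb P_\omega$ for the resulting law of the observations.

**Proposition 11.** *If $c_2$ is small enough, depending only on $R$ and the parameters of $\mathcal P$, then every $P_{\omega,\zeta}$ belongs to $\mathcal P$. Moreover, there is a law $\mathbb P_0$ such that, for all $\omega$,*
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_0)\le C\,c_2^2\,n^2H^Dh^{2s},$$
*where $C$ depends only on $R$ and $\sigma$.*

**Proof.** *Membership.* We have $|\log F_\zeta|\le\gamma\le1/4$, so the design density lies in $[1/2,2]$. The function $\log F_\zeta$ vanishes on the faces of the cells. It is therefore Lipschitz on the whole cube, with constant $\pi D\gamma/h$ for $|\cdot|_\infty$. These two bounds give
$$|\log F_\zeta(x)-\log F_\zeta(z)|\le\pi Dc_1|x-z|_\infty^\alpha ,$$
and Assumption 1 follows.

Split $m_{\omega,\zeta}$ into the function equal to $-\omega_Qa\chi_QS(\zeta_Q)$ on each $Q$, and the remainder. For $0\le i\le\lceil s\rceil$, the derivatives of order $i$ of the first part are at most $CaH^{-i}\le Cc_2H^{s-i}$, by (11). Those of the second part are at most $Ca\gamma h^{-i}\le Cc_2h^{s-i}$.

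A smooth function with such bounds at a scale $b$ has, at distance $r$, a Taylor remainder at most
$$Cc_2\,b^s\min\{(r/b)^{\lceil s\rceil},(r/b)^{\lceil s\rceil-1}\}\le Cc_2r^s .$$
Hence Assumptions 2 and 3 hold for small $c_2$. We also take $c_2(R+2)\le\sigma$.

*The law in one cell.* Under $\mathbb P_\omega$ the cells are independent, and the law of the covariates does not depend on $\omega$. Suppose that $Q$ contains the points $x_1,\dots,x_k$. The factor $e^{\Lambda_Q}$ in the prior cancels the Poisson factor $e^{-\Lambda_Q}$. Given these points, $\zeta_Q$ therefore has density $\varpi\varrho$, where
$$\varrho(z)\propto\prod_{i\le k}\frac{\varpi(z-\gamma\varphi(x_i))}{\varpi(z)},\qquad e^{-2k\gamma}\le\varrho\le e^{2k\gamma}.$$

Let $\Gamma_\theta$ be the density of $\mathcal N(\theta,\sigma^2I_k)$ with respect to $\mathcal N(0,\sigma^2I_k)$. Put
$$\theta_i(z)=\omega_Qa\chi_Q(x_i)S(\gamma\varphi(x_i)-z),\qquad\theta_i^0(z)=\omega_Qa\chi_Q(x_i)S(-z).$$
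Both vectors lie in $[-\sigma,\sigma]^k$. The responses in $Q$ have conditional density $q_\omega=\int\Gamma_{\theta(z)}\varpi(z)\varrho(z)\,dz$.

Compare this with $q_0=\int\Gamma_{\theta^0(z)}\varpi(z)\,dz$. Since $\theta^0$ is odd and $\varpi$ is even, $q_0$ does not depend on $\omega_Q$. Pairing $z$ with $-z$ and using $\cosh\ge1$ also gives $q_0\ge e^{-k/2}$. Define $\mathbb P_0$ by keeping the law of the covariates and using $q_0$ independently in each cell.

*One point carries no information.* If $k=1$, then $\varpi(z)\varrho(z)=\varpi(z-\gamma\varphi(x_1))$. Translating $z$ gives $q_\omega=q_0$ exactly.

*Two or more points.* Since $\int\varpi(\varrho-1)=0$ and $\Gamma_0=1$,
$$q_\omega-q_0=\int(\Gamma_{\theta}-\Gamma_{\theta^0})\,\varpi\varrho+\int(\Gamma_{\theta^0}-\Gamma_0)\,\varpi(\varrho-1).$$
In $L_2(\mathcal N(0,\sigma^2I_k))$, the derivative of $\theta\mapsto\Gamma_\theta$ in a unit direction $u$ has squared norm
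$$\sigma^{-4}e^{|\theta|_2^2/\sigma^2}\big(\sigma^2+(u^\top\theta)^2\big)\le\sigma^{-2}(1+k)e^k\qquad\text{on }[-\sigma,\sigma]^k .$$
We also have
$$|\theta-\theta^0|_2\le\sqrt k\,a\gamma,\qquad|\theta^0|_2\le\sqrt k\,a(R+2),\qquad|\varrho-1|\le2k\gamma e^{k/2}.$$
So both integrals have norm at most $C^ka\gamma$. Bounding KL by the $\chi^2$ divergence and using $q_0\ge e^{-k/2}$ gives $\mathrm{KL}(q_\omega,q_0)\le C^k(a\gamma)^2$, with a larger $C$.

A cell contains $k$ points with probability at most $(6nH^D)^k/k!$. Summing over $k\ge2$ and over the $H^{-D}$ cells bounds the total divergence by $Cn^2H^D(a\gamma)^2$. Finally, $a\gamma\le c_2h^s$. ∎

### 6.4 Proof of Theorem 3

Let $h$ be the largest dyadic number not exceeding $n^{-2/(2s+d')}$, and take $H$ dyadic in $[4h^{1-\alpha/s},8h^{1-\alpha/s})$. Since $d'>2s$, we have $nH^D\to0$, so (11) holds for large $n$. Also $n^2H^Dh^{2s}\le8^D$.

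Take $R=5$, and let all the $\omega_Q$ equal a common sign $\omega$. For small $c_2$, Proposition 11 and Lemma 5 show that every estimator of $\omega$ has average error probability at least $1/4$.

The two candidates are $\pm g$, where $g=Bh\nabla\varphi/(\pi\sqrt D)$ on the central cubes $Q'$ and $g=0$ elsewhere. Under $P_{\omega,\zeta}$,
$$\mathcal E(-\omega g)^2-\mathcal E(\omega g)^2=\frac{4Bha\gamma}{\pi\sqrt D}\sum_Q\int_{Q'}f\,S'(\gamma\varphi-\zeta_Q)\,|\nabla\varphi|_2^2 .$$
All terms are nonnegative, and $S'=1$ in the cells where $|\zeta_Q|\le R$. By (13) and Markov's inequality, with probability at least $19/20$ these are at least half of the cells. On that event, (12) and $\mathcal E(\pm g)\le2B$ give
$$\mathcal E(-\omega g)-\mathcal E(\omega g)>c\,n^{-2(s-1)/(2s+d')}$$
for some $c>0$. A rule contradicting the theorem would therefore recover $\omega$ with error probability at most $1/10+1/20+1/n<1/4$, which is impossible. ∎

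### 6.5 Proof of Theorem 1

Work on $\Omega_0$. Fix $h\in\mathcal H$ and put $z=e(h)+\mathrm{pen}(h)$. Since $e$ is nondecreasing, (8) gives
$$\mathrm{crit}(\hat\jmath,\hat h)\le\mathrm{crit}(j^*,h)\le z .$$
Let $h'=\min(h,\hat h)$. Then $e(h')\le z$. Both $\mathrm{pen}(h)$ and $\mathrm{pen}(\hat h)$ are at most $z$, so $\mathrm{pen}(h')\le z$. Because $h'\le\hat h$,
$$\mathrm{sc}_{h'}(\hat\jmath)\le\mathrm{crit}(\hat\jmath,\hat h)+\mathrm{pen}(h')\le2z .$$
Inequality (9) at scale $h'$ now yields $\mathcal E(g_{\hat\jmath})\le\mathcal E_*+Cz$. This proves (3).

When $\alpha=1$, we have $H=\rho$ and $N_h=N$. Lemma 7 gives $\mathrm{bias}(h)\le CL_sh^{s-1}$. Define $h_0$ by $L_sh_0^s=\Sigma\sqrt{t/N}$.

If $h_0\ge\min\mathcal H$, use in (3) the largest $h\in\mathcal H$ not exceeding $h_0$. It satisfies $h\ge\min(h_0/2,\rho)$, and (4) follows. Otherwise $h_0<2/n$, so
$$L_s^{1/s}(\Sigma^2t/N)^{\frac{s-1}{2s}}=\Sigma\sqrt{t/N}\,/h_0\ge B/2 .$$
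In that case (4) holds because every candidate has error at most $2B$. ∎

### 6.6 Proof of Theorem 2

Put $d=(1-\alpha)D$ and
$$h_1=(\log M/n)^{1/(2s)},\qquad h_2=(\log M/n^2)^{1/(2s+d)} .$$
In the stated range of $M$, both are at most $n^{-1/(2s+D)}$. The right side of (6) is $h_1^{s-1}+h_2^{s-1}$.

**Upper bound.** Take $p=\lceil s\rceil-1$ and $\delta=1/20$. If $\alpha>0$, fix $\rho$ so small that $CL\rho^\alpha\le\eta/2$, where $C$ is the constant of Theorem 1. If $\alpha=0$, we may assume $L\le3/2$, and the same inequality holds with $\rho=1$ once $\eta\ge3C$. In both cases $C\eta_n\le\eta$ for large $n$.

Let $\mathcal H=\{h\}$, where $h$ is the smallest dyadic number that is at least $\max(h_1,h_2)$. Then $h\le\rho$ for large $n$, and $t\lesssim\log M$. Moreover,
$$h^{2s}N_h\gtrsim\min(nh^{2s},\,n^2h^{2s+d})\ge\log M .$$
By (3) and Lemma 7, the remainder is $O(h^{s-1})$.

**Lower bound of order $h_1^{s-1}$.** Use the uniform design and Gaussian noise. Let $h$ be dyadic in $(h_1/2,h_1]$. The number of $h$-cells is at least $n^{D/(2s+D)}\ge\log M$. By Lemma 5, we can choose $M'$ sign vectors that pairwise differ on at least an eighth of the cells, with $2\le M'\le M$ and $\log M'\ge(\log M)/12$.

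Set $m_\omega=c_2h^s\sum_q\omega_q\chi_q$, where the sum runs over the $h$-cells. Take the fields $\nabla m_\omega$ as candidates, repeating some if $M'<M$. For small $c_2$ these models belong to $\mathcal P$, and their $n$-sample divergence from the model $m=0$ is at most
$$nc_2^2h^{2s}/(2\sigma^2)\le(\log M')/10 .$$
In each model $\mathcal E_*=0$, and distinct candidates are at distance at least $ch^{s-1}$. An estimator satisfying (1) with $r<ch^{s-1}/2$ would identify $\omega$ with probability at least $9/10$. This contradicts Lemma 5.

**Lower bound of order $h_2^{s-1}$.** We may assume that $h_2>h_1$. This is equivalent to $nh_2^d<1$, and so it forces $d>0$.

Let $A\ge4$ and $R\ge1$ be constants, chosen below, and put $c_3=(8(2A)^D)^{-1/d}$. Take powers of two
$$h\in(c_3h_2/2,\;c_3h_2],\qquad H\in[Ah^{1-\alpha},\;2Ah^{1-\alpha}).$$
Then $H^D\le h_2^d/8$. Consequently (11) holds, and $n^2H^Dh^{2s}\le\log M$.

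There are at least $8n$ cells of side $H$, and $M\le2^n$ for large $n$. Lemma 5 therefore provides $M$ sign vectors that pairwise differ on at least an eighth of these cells. For each of them, take the candidate
$$g_\omega=a\gamma\,\nabla\Big(\sum_Q\omega_Q\chi_Q\varphi\Big).$$
It does not depend on $\zeta$, and it is bounded by $B$ for small $c_2$. By (12), distinct candidates satisfy
$$\|g_\omega-g_{\omega'}\|\ge b:=2^{-D}a\gamma/h .$$

We next show that $g_\omega$ is much closer than $b$ to the true gradient. On $Q$,
$$\nabla m_{\omega,\zeta}-g_\omega=\omega_Qa\Big\{\big(S(\gamma\varphi-\zeta_Q)-\gamma\varphi\big)\nabla\chi_Q+\gamma\chi_Q\big(S'(\gamma\varphi-\zeta_Q)-1\big)\nabla\varphi\Big\}.$$
The second term vanishes when $|\zeta_Q|\le R$. For the first term, note that $a/H\le(a\gamma/h)/(c_1A)$. With (13), this gives
$$\mathbb E_\zeta\|\nabla m_{\omega,\zeta}-g_\omega\|^2\le C_D\,b^2\Big\{\Big(\frac{R}{c_1A}\Big)^2+e^{-R}\Big\},$$
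where $C_D$ depends only on $D$. Choose first $R$ and then $A$ so large that, by Markov's inequality, with probability at least $19/20$,
$$\|\nabla m_{\omega,\zeta}-g_\omega\|\le\frac{b}{12(1+\eta)} . \tag{14}$$
These choices do not involve $c_2$. We can therefore choose $c_2$ last, so that Proposition 11 applies and gives $\mathrm{KL}(\mathbb P_\omega,\mathbb P_0)\le(\log M)/10$.

Suppose that some $\hat g$ satisfies (1) with $r\le b/6$, with probability at least $9/10$ under every law in $\mathcal P$. Run it on $n$ points of the Poisson sample. When (1) and (14) both hold, the bounds $1/2\le f\le2$ give
$$\|\hat g-g_\omega\|\le\sqrt2\,\mathcal E(\hat g)+\|\nabla m_{\omega,\zeta}-g_\omega\|\le\frac{(2(1+\eta)+1)\,b}{12(1+\eta)}+\frac{\sqrt2\,b}{6}<\frac b2 .$$
The candidate nearest to $\hat g$ then identifies $\omega$. Its error probability is at most $1/10+1/20+1/n<1/4$, which contradicts Lemma 5. Hence $r_n^*(M,\eta)\ge b/6$, and $b$ is of order $h_2^{s-1}$. ∎
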